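# A Short Proof of the PolyODE Reconstruction Bound with Cosine Series

Claude

*Autonomous unpublished manuscript*

## Abstract

PolyODE is a neural differential equation that stores the recent past of a time series as a projection onto Legendre polynomials. Its memory guarantee, due to De Brouwer and Krishnan, bounds the mean square error of this projection for a process that is Lipschitz between observations and jumps when one arrives. Existing arguments estimate the Legendre coefficients of the process, which requires identities and pointwise inequalities for special functions. We give a half-page proof that never computes these coefficients. The projection is at least as accurate as a truncated cosine series, and one integration by parts bounds the error of that series. The proof gives the full guarantee with explicit constants, for arbitrary observation times and in any dimension. It also removes the factor counting the observations and improves the stated rate for the jumps from $N^{-1/2}$ to $N^{-1}$.

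## 1 Introduction

A model that reads a time series sequentially must compress its history into a state of fixed size. It is then natural to ask how much of the history can be recovered from that state. For neural ordinary differential equations (Chen et al., 2018), De Brouwer and Krishnan (2023) addressed this question with PolyODE. This model tracks a degree-$N$ polynomial projection of its own prediction $\hat{\mathbf x}$ over a window $[t-\Delta,t]$.

Their main theorem (Result 4.1 of their paper) states that the projection $\hat{\mathbf x}_{<t}$ satisfies

$$
\|\hat{\mathbf x}-\hat{\mathbf x}_{<t}\|_{\mu^t}^2\le C_0\frac{\Delta^2L^2(K+1)^2}{N(2N-1)}+C_1\Delta L(K+1)S_K\,\xi\!\left(\tfrac32,N\right)+C_2S_K^2\,\xi\!\left(\tfrac32,N\right) \tag{1}
$$

for some constants $C_0,C_1,C_2$. Here $\mu^t$ is the uniform probability measure on the window, and $K$ counts the observations in it. The prediction is $L$-Lipschitz between observations, and $S_K$ is its total absolute error at the observations. The function $\xi(\sigma,N)=\sum_{n\ge N}n^{-\sigma}$ is the Hurwitz zeta function.

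The difficulty in proving (1) comes from the Legendre basis. A jump contributes to the $n$-th coefficient through the value of $P_{n+1}-P_{n-1}$ at its location, where $P_n$ is the $n$-th Legendre polynomial. The easy bound $|P_n|\le1$ then leads to a divergent series. However, the error of an orthogonal projection is a distance to a subspace, so any polynomial of degree at most $N$ provides an upper bound. We choose one for which a jump contributes through $\sin n\theta$. The bound $|\sin n\theta|\le 1$ is then enough.

**Contributions.**

(1) We prove the bound of De Brouwer and Krishnan using only the optimality of orthogonal projections, integration by parts, and the Parseval and Bessel relations for Fourier series.

(2) The same argument gives the stronger estimate $\Delta^2L^2/N^2+S_K^2/N$.

(3) We compare the argument with earlier ones, and show that it closes two gaps in the original proof.

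## 2 Related work

*Polynomial memory in machine learning:* Legendre representations of a sliding window underlie the Legendre Memory Unit (Voelker et al., 2019) and the HiPPO framework (Gu et al., 2020). For Lipschitz inputs, Proposition 6 of Gu et al. gives a mean square error of order $1/N$ by integrating each Legendre coefficient by parts. De Brouwer and Krishnan (2023) adapt this calculation to inputs with jumps.

*Legendre approximation:* The two rates in our estimate are known separately. The rate $N^{-2}$ for Lipschitz functions follows from Canuto and Quarteroni (1982). The rate $N^{-1}$ for functions of bounded variation is proved with explicit constants by Liu et al. (2020) and by Wang (2023), whose Theorem 3.5 is the closest result to ours. Sluchak (2026) derives this rate from uniform estimates for Jacobi polynomials. Solozabal et al. (2026) show that it cannot be improved, even for a single step.

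*Trigonometric approximation:* Each of our ingredients is classical. Passing from trigonometric to algebraic polynomials through $x=\cos\theta$ is standard in the theory of Jackson (1930); see also Shah et al. (2026). Babuška and Suri (1987) use such a substitution for unweighted Sobolev norms. The step of discarding the Jacobian $\sin\theta$ appears, for the $L^1$ norm, in arXiv:2612.42889. Integration by parts in $\theta$ is the usual way to bound Chebyshev coefficients (Trefethen, 2013, Chapter 7; Sluchak, 2026, Section 5.2). Applying Bessel's inequality to a derivative is the textbook way to bound a Fourier tail. Our contribution is to combine these steps so that one calculation handles both the Lipschitz part and the jumps in (1).

## 3 Background

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$. The facts below extend from scalar to vector-valued functions by summing over coordinates.

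**Orthogonal projections:** Let $\|f\|_{\mu^t}^2=\frac1\Delta\int_{t-\Delta}^t|f(s)|^2\,ds$. Let $\Pi_N$ be the orthogonal projection onto the space $\mathcal P_N$ of polynomials of degree at most $N$. Thus $\Pi_Nf$ is the truncated Legendre expansion of $f$ on the window. The only property we need follows from Pythagoras' theorem:

$$
\|f-\Pi_Nf\|_{\mu^t}\le\|f-q\|_{\mu^t}\qquad\text{for all }q\in\mathcal P_N. \tag{2}
$$

**Cosine and sine series:** For a square integrable function $F$ on $[0,\pi]$, set

$$
a_n=\int_0^\pi F(\theta)\cos n\theta\,d\theta,\qquad F_N(\theta)=\frac{a_0}{\pi}+\frac2\pi\sum_{n=1}^Na_n\cos n\theta. \tag{3}
$$

For square integrable $F$ and $G$, Parseval's identity for cosines and Bessel's inequality for sines read

$$
\int_0^\pi|F-F_N|^2\,d\theta=\frac2\pi\sum_{n>N}|a_n|^2,\qquad
\sum_{n\ge1}\left|\int_0^\pi G(\theta)\sin n\theta\,d\theta\right|^2\le\frac\pi2\int_0^\pi|G|^2\,d\theta. \tag{4}
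$$

The recurrence $\cos(n+1)\theta=2\cos\theta\cos n\theta-\cos(n-1)\theta$ shows that $F_N$ is a polynomial of degree at most $N$ in $\cos\theta$.

## 4 Methodology

**Problem Setup.** Fix a window $[t-\Delta,t]$ containing observation times $t_1<\dots<t_K$, with $K\ge0$. The forward process $\hat{\mathbf x}$ takes values in $\mathbb R^d$. It is $L$-Lipschitz on each of the open intervals into which these times cut the window.

At time $t_i$, PolyODE overwrites the observed coordinates of $\hat{\mathbf x}$ with those of the observation $\mathbf x_i$. The jumps $J_i=\hat{\mathbf x}(t_i^+)-\hat{\mathbf x}(t_i^-)$ therefore satisfy

$$
\sum_{i=1}^K|J_i|\le S_K=\sum_{i=1}^K|\hat{\mathbf x}(t_i^-)-\mathbf x_i|. \tag{5}
$$

An observation at an endpoint creates no jump inside the window, and we set $J_i=0$ in that case. Nothing else about the model is used.

**Definition (Reverse reconstruction).** As in Appendix B of De Brouwer and Krishnan (2023), the reverse reconstruction of degree $N$ is $\hat{\mathbf x}_{<t}=\Pi_N\hat{\mathbf x}$.

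### 4.1 A competing reconstruction

We parametrize the window by an angle and read the forward process in this variable:

$$
s(\theta)=t-\frac\Delta2(1+\cos\theta),\qquad F(\theta)=\hat{\mathbf x}(s(\theta)),\qquad 0\le\theta\le\pi. \tag{6}
$$

The truncated cosine series $F_N$ is a polynomial in time, namely the Chebyshev truncation of $\hat{\mathbf x}$. It can therefore serve as $q$ in (2). The inequality $0\le s'\le\Delta/2$ helps twice. It keeps $F$ Lipschitz between jumps, and it lets the error in the angle dominate the error in time.

### 4.2 Reconstruction bound

**Result 4.1.** *For every degree $N\ge0$,*

$$
\|\hat{\mathbf x}-\hat{\mathbf x}_{<t}\|_{\mu^t}^2\le\frac\pi4\,\frac{\Delta^2L^2}{(N+1)^2}+\frac2\pi\,S_K^2\,\xi(2,N+1). \tag{7}
$$

*In particular, for every $N\ge1$, inequality (1) holds with $C_0=\pi/2$, $C_2=2/\pi$ and any $C_1\ge0$.*

Since $\xi(2,N+1)\le1/N$, the error is at most $\Delta^2L^2/N^2+S_K^2/N$. Observations thus affect the bound only through the total size of the corrections they cause. Their number, their spacing and their distance from the ends of the window play no further role. The same constants work in (1) if $N$ counts the stored coefficients, so that the degree is $N-1$. Appendix A contains the complete proof.

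## 5 Comparison with earlier proofs

**The original proof.** De Brouwer and Krishnan (2023, Appendix B) split each Legendre coefficient into a Lipschitz part and a jump part. They bound each part and sum three series. Two of these steps fall short of (1).

First, the series for the Lipschitz part telescopes to

$$
\sum_{n\ge N}\frac1{2n+1}\left(\frac1{2n+3}+\frac1{2n-1}\right)=\frac1{4N+2}+\frac1{4N-2},
$$

but it is evaluated there as the product of these two fractions. That calculation therefore gives order $N^{-1}$ where (1) asserts $N^{-2}$. We obtain $N^{-2}$ because Bessel's inequality bounds all the coefficients of the derivative together.

Second, the series for the jumps uses an inequality of Lohöfer under the assumption that all observations lie in $[t-0.95\Delta,\,t-0.05\Delta]$. The theorem makes no such assumption, and our proof needs none.

**A proof from the approximation literature.** The shortest alternative we know writes $\hat{\mathbf x}$ as a Lipschitz function plus a step function. It applies Canuto and Quarteroni (1982) to the first and Wang (2023) to the second. This gives the rates in (7), but the work lies inside the two cited theorems.

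The first theorem rests on the Legendre differential equation. The second rests on the inequality $|P_{n+1}-P_{n-1}|\le4/\sqrt{2\pi n}$. Wang proves it using a monotone auxiliary function and estimates for ratios of gamma functions, with even and odd $n$ treated separately. Table 1 shows what replaces these ingredients.

*Table 1: Ingredients needed beyond Parseval's identity and integration by parts.*

| Proof | Lipschitz part | Jumps |
|---|---|---|
| Original | Primitives, norms and endpoint values of $P_n$ | Interior pointwise bound on $P_n$ |
| Canuto–Quarteroni with Wang | Legendre differential equation | Uniform decay of $P_{n+1}-P_{n-1}$ |
| **This paper**, via (2) and (6) | Bessel's inequality for sines | $\lvert\sin n\theta\rvert\le1$ |

For step functions, our argument also recovers Wang's constant. When $L=0$, equations (8) and (9) below bound the error by $S_K^2/(\pi N)$, which is his bound written for the measure $\mu^t$.

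## 6 Conclusion

The PolyODE reconstruction bound follows from comparing the Legendre projection with a truncated cosine series. Like the original theorem, our result concerns the exact projection. The linear differential equation used in practice only approximates the projection coefficients, and Appendix B shows that (1) cannot hold for its state. A bound for that state would have to account for the history before the window, and we leave this question open.

# Appendix

## A Proof of Result 4.1

Take $s$ and $F$ from (6), and $a_n$ and $F_N$ from (3). The map $s$ increases from $t-\Delta$ to $t$, with $s'(\theta)=\frac\Delta2\sin\theta$. Hence $F$ jumps by $J_i$ at $\theta_i=s^{-1}(t_i)$ and is $\frac{\Delta L}2$-Lipschitz between these points. On each piece it is therefore absolutely continuous, with $|F'|\le\Delta L/2$ almost everywhere.

**Comparison.** Since $F_N$ is a polynomial of degree at most $N$ in $\cos\theta$, we have $F_N=q\circ s$ for some $q\in\mathcal P_N$. By (2), the bound $\sin\theta\le1$ and Parseval's identity (4),

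$$
\|\hat{\mathbf x}-\hat{\mathbf x}_{<t}\|_{\mu^t}^2\le\|\hat{\mathbf x}-q\|_{\mu^t}^2=\frac12\int_0^\pi|F-F_N|^2\sin\theta\,d\theta\le\frac1\pi\sum_{n>N}|a_n|^2. \tag{8}
$$

**Integration by parts.** For $n\ge1$, integrate by parts on each piece and add. Since $\sin n\theta$ vanishes at $0$ and $\pi$,

$$
na_n=-b_n-\sum_{i=1}^KJ_i\sin n\theta_i,\qquad\text{where }\ b_n=\int_0^\pi F'(\theta)\sin n\theta\,d\theta. \tag{9}
$$

By (5), the sum over $i$ has norm at most $S_K$, so $n^2|a_n|^2\le2|b_n|^2+2S_K^2$. Bessel's inequality (4) with $G=F'$ gives $\sum_{n\ge1}|b_n|^2\le\pi^2\Delta^2L^2/8$. Therefore

$$
\frac1\pi\sum_{n>N}|a_n|^2\le\frac2\pi\sum_{n>N}\frac{|b_n|^2+S_K^2}{n^2}\le\frac\pi4\,\frac{\Delta^2L^2}{(N+1)^2}+\frac2\pi\,S_K^2\,\xi(2,N+1).
$$

Together with (8), this proves (7).

Finally, let $N\ge1$. Whether the degree is $N$ or $N-1$, inequality (7) bounds the error by

$$
\frac\pi2\,\frac{\Delta^2L^2}{2N^2}+\frac2\pi\,S_K^2\,\xi(2,N).
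$$

This implies (1) with the stated constants, because $2N^2\ge N(2N-1)$, $K+1\ge1$ and $\xi(2,N)\le\xi(\frac32,N)$. $\qquad\blacksquare$

## B Why the bound concerns the exact projection

This appendix explains the scope of the theorem and is not used in its proof.

In the orthonormal Legendre basis, PolyODE updates its coefficients through $\Delta\,\mathbf c'=-A\mathbf c+B\hat{\mathbf x}$, where $A_{n,0}=B_n=\sqrt{2n+1}$. This equation is obtained by replacing the value that leaves the window with its polynomial approximation (De Brouwer and Krishnan, 2023, Appendix A). The constant function $1$ has coefficient vector $\mathbf e_0=(1,0,\dots,0)$, and $A\mathbf e_0=B$.

Take $d=1$, a zero neural vector field, a zero initial state, and a single observation of value $1$ at time $\tau$. The forward process is then $0$ before $\tau$ and $1$ afterwards. For $t>\tau$,

$$
\mathbf c(t)-\mathbf e_0=-e^{-(t-\tau)A/\Delta}\,\mathbf e_0\ne0,
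$$

because a matrix exponential is invertible.

Once $t>\tau+\Delta$, we have $K=L=S_K=0$, so the right side of (1) vanishes. The polynomial with coefficients $\mathbf c(t)$ nevertheless has mean square error $|\mathbf c(t)-\mathbf e_0|^2>0$. No choice of constants makes (1) valid for these approximate coefficients.
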